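\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{parskip}
\usepackage{a4wide}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\Pb{\mathbf{P}}
\def\Qb{\mathbf{Q}}
\def\Ex{\mathbf{E}}
\def\KK{\mathbb{K}}
\def\dd{{\rm d}}
\def\EE{{\cal E}}
\def\ww{{\rm w}}
\begin{document}
\title{Hidden Ergodic Ornstein-Uhlenbeck Process and the Accumulated Error of Adaptive Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hidden Ornstein-Uhlenbeck process is observed in white noise. The system depends on one unknown parameter in a smooth and non-degenerate way, and its Kalman-Bucy filter is in the steady state. We study the squared error that an adaptive filter accumulates between the times $2T^\delta$ and $T$, where $1/2<\delta<1$. In the local minimax sense, the best possible law of its normalized square root is $\sqrt L+{\cal N}(0,1)$, $L\approx(1-\delta)\ln T$, up to a vanishing shift. This holds for deviations from $-c_1\sqrt L$ to $c_2\sqrt L$, with any $c_1<1$ and $c_2>0$. Kutoyants' asymptotically efficient filter attains the bound at fixed confidence levels. In the tails it does not, and it loses a factor which tends to 4 far in the upper tail. We construct a recurrent filter which attains the bound over the whole range and is still asymptotically efficient. When the observation gain is known, we also find the optimal law on the whole interval $[0,T]$, for one or two unknown parameters.
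\end{abstract}

\section{Introduction}

Let the observed process $X$ and the hidden process $Y$ satisfy
\begin{align}
\dd X_t&=f(\vartheta)Y_t\,\dd t+\sigma\,\dd W_t,\qquad X_0=0,\quad 0\le t\le T,\label{1}\\
\dd Y_t&=-a(\vartheta)Y_t\,\dd t+b(\vartheta)\,\dd V_t,\label{2}
\end{align}
where $W,V$ are independent Wiener processes, $\sigma>0$ is known and $\vartheta\in\Theta=(\alpha,\beta)$ is unknown. Put
$$
r=\left(a^2+f^2b^2\sigma^{-2}\right)^{1/2},\qquad B=\frac{r-a}{f},\qquad \gamma_*=\frac{\sigma^2(r-a)}{f^2}.
$$
Throughout, $Y_0\sim{\cal N}(0,\gamma_*(\vartheta))$ is independent of $W,V$. The solution of the Riccati equation is then constant, and $m(\vartheta,t)=\Ex_\vartheta(Y_t|X_q,\,q\le t)$ solves the Kalman-Bucy equation \cite{LS}
\begin{align}
\dd m(\vartheta,t)=-r(\vartheta)m(\vartheta,t)\,\dd t+B(\vartheta)\,\dd X_t,\qquad m(\vartheta,0)=0.\label{3}
\end{align}

An {\it adaptive filter} is any process $\bar m_t$ which is progressively measurable with respect to the observations. It may depend on $T$. Kutoyants \cite{K23}, continuing \cite{K19}, builds one from a preliminary estimator on $[0,\tau]$, where $\tau=\lfloor T^\delta\rfloor$ and $\delta\in(1/2,1)$. He corrects this estimator to the One-step MLE-process and substitutes the result in \eqref{3}. For $t$ proportional to $T$ his filter $m^\star$ satisfies
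\begin{align}
t\,\Ex_\vartheta\left(m^\star_t-m(\vartheta,t)\right)^2\longrightarrow S(\vartheta)^2,\label{4}
\end{align}
and he shows that the constant $S(\vartheta)^2$, recalled in Section 2, is locally minimax.

This settles the mean square error at a single moment. A filter is used along a whole trajectory, however, and on that trajectory it accumulates the error
$$
\EE_T(\bar m)=\int_{2\tau}^T\left(\bar m_t-m(\vartheta,t)\right)^2\dd t .
$$
We start at $2\tau$ so that $m^\star$ is not charged for its start-up. The natural size of $\EE_T$ is $S(\vartheta)^2L$, with $L=\ln(T/\tau)$. We ask how small $\EE_T$ can be made with a prescribed probability, and whether the efficient filter $m^\star$ is the best in this sense too. Put
$$
\xi_T(\bar m)=\frac{\sqrt{\EE_T(\bar m)}}{S(\vartheta)}-\sqrt L,\qquad {\cal Z}_T=\bigl[-c_1\sqrt L,\;c_2\sqrt L\,\bigr],
$$
with arbitrary fixed $c_1\in(0,1)$ and $c_2>0$. Let $\Phi$ be the standard normal distribution function. For $z\in{\cal Z}_T$ the probabilities $\Phi(z)$ and $1-\Phi(z)$ go down to negative powers of $T$.

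Accumulated errors of adaptive predictors have a long history. Rissanen \cite{Ri} gave the logarithmic lower bound for their mean, and the logarithmic law was established for linear systems in \cite{LY} and \cite{Ge}. For recent regret bounds on learning the Kalman filter see \cite{TP} and \cite{Ye}. These works concern the leading term or the order of growth. Minimax quantiles of the error of a single regression estimate are studied in \cite{EME}. We know of no earlier determination of the optimal distribution of the accumulated error of an adaptive filter.

The closest ideas come from two other fields. For a constant signal in white noise, the accumulated error of the MLE is the energy spent by the Schalkwijk-Kailath feedback code \cite{SK}, whose tail was studied by Wyner \cite{Wy}. The optimal exponent below has the form of the sphere-packing exponent of the wide-band Gaussian channel, and Lemma \ref{L4} adapts the converse arguments for that channel with feedback \cite{Pi}, \cite{PPV}. Our upper bounds use the second-order potential ``Squint'' of Koolen and van Erven \cite{KE}. For related algorithms with Gaussian weights see \cite{EK}, and for such potentials in continuous time see \cite{HLP}. A factor 4 between least squares and worst-case optimal estimators also occurs in deterministic $H^\infty$ theory \cite{HK}.

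Under the smoothness and non-degeneracy conditions ${\cal A}$ of Section 2, and with $\epsilon_T=O(L^{-1/2}\ln L)$, we carry out the following program.

{\it
\begin{enumerate}
\item We show that $\xi_T(m^\star)$ is asymptotically standard normal and find its large deviations, which are not Gaussian (Theorem \ref{T1}).
\item We construct a recurrent filter $\hat m$ which keeps the property \eqref{4} and satisfies $\Pb_\vartheta(\xi_T(\hat m)>z)\le1-\Phi(z-\epsilon_T)$ for all $z\in{\cal Z}_T$ at once (Theorem \ref{T2}).
\item We prove that every filter has $\sup_\vartheta\Pb_\vartheta(\xi_T(\bar m)>z)\ge1-\Phi(z+\epsilon_T)$ for $z\in{\cal Z}_T$, with the supremum over any neighbourhood in $\Theta$ (Theorem \ref{T3}).
\item For known $f$ and unknown $a$, $b$ or $(a,b)$, we obtain both bounds for the error over $[0,T]$, with $L$ replaced by $d\ln T$, where $d$ is the number of parameters (Theorem \ref{T4}).
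\end{enumerate}
}

In particular, at the confidence level $\Phi(\mu\sqrt L)$, with fixed $\mu>-1$, the least error that can be guaranteed and the error of $m^\star$ are asymptotically
\begin{align}
(1+\mu)^2S^2L\qquad{\rm and}\qquad\bigl(\mu+\sqrt{1+\mu^2}\bigr)^2S^2L .\label{5}
\end{align}
The second is larger for every $\mu\ne0$, and the ratio tends to 4 as $\mu\to\infty$.

\section{Auxiliary results}

{\bf Conditions and notation}

Put $M(\vartheta,t)=f(\vartheta)m(\vartheta,t)$, and let a dot denote the derivative in the parameter. Under $\Pb_\vartheta$ we have $\dd X_t=M(\vartheta,t)\dd t+\sigma\dd\bar W_t$, where the innovation $\bar W$ is a Wiener process. Differentiating \eqref{3} and solving the linear equations gives
\begin{align}
\dot M(\vartheta,t)&=\sigma\int_0^t\left[\dot r e^{-r(t-q)}-\dot a e^{-a(t-q)}\right]\dd\bar W_q,\nonumber\\
\dot m(\vartheta,t)&=\frac\sigma f\int_0^t\left[\dot r e^{-r(t-q)}-(\dot a+B\dot f)e^{-a(t-q)}\right]\dd\bar W_q.\label{6}
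\end{align}
The form ${\cal Q}(x,y)=\frac{x^2}{2a}-\frac{2xy}{a+r}+\frac{y^2}{2r}$ is positive definite, since $r>a$. The limiting variances of $\dot M/\sigma$ and $\dot m$, and the constant in \eqref{4}, are
$$
{\rm I}={\cal Q}(\dot a,\dot r),\qquad {\rm J}=\sigma^2f^{-2}{\cal Q}(\dot a+B\dot f,\dot r),\qquad S^2={\rm J}/{\rm I}.
$$
The preliminary estimator of \cite{K23} is the point $\vartheta^*\in[\alpha,\beta]$ minimizing $|R_\tau-\Psi(\theta)|$, where
$$
R_\tau=\frac1\tau\sum_{k=1}^\tau(X_k-X_{k-1})^2,\qquad \Psi=\frac{f^2b^2}{a^3}\left(e^{-a}-1+a\right)+\sigma^2 .
$$

{\bf Conditions ${\cal A}$.} {\it The functions $f,a,b$ are positive and twice continuously differentiable on $[\alpha,\beta]$, and $\dot\Psi$, ${\rm I}$, ${\rm J}$ do not vanish there.}

These are the conditions under which $m^\star$ is studied in \cite{K23}, together with $S>0$.

Below, $T$ is large and $\KK\subset\Theta$ is any compact set. Positive constants $c,C$ may change from line to line. They may depend on the model, $\delta$, $\KK$, $c_1$ and $c_2$. We write $\Lambda=\ln L$, and $\epsilon_T$ stands for $C\Lambda/\sqrt L$.

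An event is {\it negligible} if its probability is $O(T^{-p})$ for every $p$, uniformly in $\vartheta\in\KK$. We write $x=O_*(y)$ if, for some $C$, $|x|\le L^Cy$ outside a negligible event. When $x,y$ depend on time, one event serves for all times. For $|z|=O(\sqrt L)$ we have $\Phi(z+1/L)-\Phi(z)\ge T^{-C}$. So in bounds of the form $\Phi(z\pm\epsilon_T)$, a negligible probability is absorbed by enlarging the constant in $\epsilon_T$.

{\bf Gaussian estimates}

\begin{lemma}\label{L1}
Under $\Pb_\vartheta$ the following hold outside a negligible event.
\begin{enumerate}
\item[(i)] The functions $m(\theta,t)$, $M(\theta,t)$ and their first two derivatives in $\theta$ are bounded by $CL$ for $\theta\in[\alpha,\beta]$, $t\le T$.
\item[(ii)] On every interval $D\subset[0,T]$ of length $|D|\ge1$, the averages of $\sigma^{-2}\dot M(\vartheta,t)^2$ and $\dot m(\vartheta,t)^2$ are ${\rm I}+O_*(|D|^{-1/2})$ and ${\rm J}+O_*(|D|^{-1/2})$.
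\item[(iii)] $|\vartheta^*-\vartheta|\le L^2\tau^{-1/2}$.
\item[(iv)] A given Wiener process $\ww$ satisfies $|\ww(x)-\ww(x')|\le L\sqrt{1+|x-x'|}$ for $x,x'\le T^2$. Hence, if $g$ is progressively measurable and $g=O_*(y)$ on some interval, with $y$ non-random, then $\int_{t'}^tg\,\dd\bar W=O_*(y\sqrt{1+t-t'})$ there.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Omega$ be the largest oscillation of $X$ on a unit subinterval of $[0,T]$. Since $Y$ is Gaussian with bounded variance, $\Pb_\vartheta(\Omega>x)\le CTe^{-cx^2}$. Each function in (i) has the form
$$
\int_0^tk(t-q)\,\dd X_q=k(t)X_t-\int_0^tk'(t-q)(X_t-X_q)\,\dd q,\qquad |k(x)|+|k'(x)|\le Ce^{-cx},
$$
and so is bounded by $C\Omega$. This proves (i). It also defines these functions pathwise, so that $\theta$ may be random.

A Gaussian polynomial $\chi$ of degree two, or an $L^2$ limit of such polynomials, satisfies $\Pb(|\chi|>x\|\chi\|_2)\le Ce^{-cx}$ \cite[Theorem 6.7]{Ja}. The covariances of the processes \eqref{6} decay exponentially. Hence each average in (ii) differs from its limit by such a $\chi$ with $\|\chi\|_2\le C|D|^{-1/2}$. Take $x=L^2$ and a union bound over the intervals with integer ends. The remaining end pieces are covered by (i).

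In the same way $\|R_\tau-\Psi(\vartheta)\|_2\le C\tau^{-1/2}$. Since $|\vartheta^*-\vartheta|\le C|R_\tau-\Psi(\vartheta)|$, this gives (iii).

The first claim in (iv) follows from the reflection principle and a union bound over integer points. The second follows by writing $\int (g/y)\,\dd\bar W$ as a time-changed Wiener process.
\end{proof}

By (i), replacing $\vartheta$ in the integrands of (ii) by $\theta=\vartheta+O_*(\tau^{-1/2})$ adds only $O_*(\tau^{-1/2})$ to the averages. Put
$$
h=T^{\delta-1/2},\qquad\varepsilon=h^{-1/2},
$$
and cut $[2\tau,T]$ into blocks $D_1,\dots,D_n$ of a common length between $h$ and $2h$. For any two such values $\theta,\theta'$ and all $k,l$,
\begin{align}
\int_{D_k}\dot m(\theta,t)^2\dd t=S(\vartheta)^2\left(1+O_*(\varepsilon)\right)\int_{D_l}\sigma^{-2}\dot M(\theta',t)^2\dd t.\label{7}
\end{align}
Note that $\sqrt T/\tau=O(\varepsilon^2)$ and $\sqrt{Th}/\tau=O(\varepsilon)$, and that $\varepsilon$ is a negative power of $T$.

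For $t\ge\tau$ introduce
$$
\phi_t=\frac{\dot M(\vartheta^*,t)}{\sigma},\qquad s^0_t=\int_\tau^t\phi_q^2\,\dd q,\qquad Z_t=\int_\tau^t\frac{\phi_q}{\sigma}\left[\dd X_q-M(\vartheta^*,q)\dd q\right].
$$
With $u=\vartheta-\vartheta^*$, Taylor's formula and Lemma \ref{L1} give
\begin{align}
\dd Z_t=\phi_t\left[(u\phi_t+\rho_t)\,\dd t+\dd\bar W_t\right],\qquad\rho_t=O_*(\tau^{-1}),\qquad\int_\tau^T\rho_t^2\,\dd t=O_*(\varepsilon^4).\label{8}
\end{align}
We write $\int_\tau^t\phi\,\dd\bar W=\ww_0(s_t^0)$, with a Wiener process $\ww_0$.

{\bf Substitution of an estimator-process}

Given a progressively measurable estimator-process $\vartheta_t$, define its plug-in filter by
\begin{align}
\dd m^\circ_t=-r(\vartheta_t)m^\circ_t\,\dd t+B(\vartheta_t)\,\dd X_t,\qquad m^\circ_\tau=m(\vartheta^*,\tau).\label{9}
\end{align}
In the coefficients, $\vartheta_t$ is first projected onto $[\alpha,\beta]$. Let $\|\cdot\|$ be the norm of $L^2[2\tau,T]$.

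\begin{lemma}\label{L2}
Suppose that $e_t=\vartheta_t-\vartheta$ satisfies
\begin{align}
e_t=O_*(\tau^{-1/2}),\qquad e_t-e_{t'}=O_*\bigl(\tau^{-1}\sqrt{1+t-t'}\bigr)\label{10}
\end{align}
for $3\tau/2\le t'\le t\le T$, $t-t'\le\tau$. Then, for $2\tau\le t\le T$,
\begin{align}
m^\circ_t-m(\vartheta,t)&=\dot m(\vartheta,t)\,e_t+O_*(\tau^{-1}),\label{11}\\
\sqrt{\EE_T(m^\circ)}/S(\vartheta)&=\left(1+O_*(\varepsilon)\right)\|\phi e\|+O_*(\varepsilon).\label{12}
\end{align}
Moreover, $\Ex_\vartheta|m^\circ_t|^4\le T^C$.
\end{lemma}
\begin{proof}
If $\dd x_t=-r_tx_t\dd t+\dd H_t$ with $r_t\ge c>0$ and $H_k=0$, integration by parts gives
\begin{align}
|x_t|\le e^{-c(t-k)}|x_k|+2\sup_{k\le q\le t}|H_q|.\label{13}
\end{align}
Applied to \eqref{9} with $k=\tau$, this yields the moment bound and $m^\circ_t=O_*(T)$.

Outside a negligible event the projection is inactive after $3\tau/2$. For $t\ge2\tau$ take $k=\lfloor t-L^2\rfloor$, and apply \eqref{13} to $x_q=m^\circ_q-m(\vartheta_k,q)$. Here
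$$
\dd H_q=\left[r(\vartheta_k)-r(\vartheta_q)\right]m(\vartheta_k,q)\,\dd q+\left[B(\vartheta_q)-B(\vartheta_k)\right]\dd X_q .
$$
By \eqref{10} and Lemma \ref{L1}(i),(iv), $H=O_*(\tau^{-1})$ on $[k,k+L^2+1]$, simultaneously for the at most $T$ values of $k$. The factor $e^{-cL^2}$ removes the initial term, so $m^\circ_t=m(\vartheta_k,t)+O_*(\tau^{-1})$. Taylor's formula and $e_k=e_t+O_*(\tau^{-1})$ now give \eqref{11}.

Let $\bar e$ be the step function which equals, on each block, the value of $e$ at its left end. Then $\|e-\bar e\|=O_*(\sqrt{Th}/\tau)=O_*(\varepsilon)$. By \eqref{7}, $\|\dot m\bar e\|=S(1+O_*(\varepsilon))\|\phi\bar e\|$. Since $\dot m$ and $\phi$ are $O_*(1)$, \eqref{12} follows from \eqref{11}.
\end{proof}

{\bf A potential function}

Put
$$
F(y,v)=\int_{1/\Lambda}^{\Lambda}e^{\eta y-\eta^2v/2}\,\dd\eta .
$$
This function is positive, decreases in $v$ and solves $F_v+\frac12F_{yy}=0$. If the interval of length $l$ centred at $\eta$ lies in $[1/\Lambda,\Lambda]$, Jensen's inequality on that interval gives
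\begin{align}
\ln F(y,v)\ge\ln l+\eta y-\frac v2\Bigl(\eta^2+\frac{l^2}{12}\Bigr).\label{14}
\end{align}

\begin{lemma}\label{L3}
Let $g,\rho$ be progressively measurable and square integrable on $[t_0,T]$, and put
$$
A_t=\int_{t_0}^tg_q^2\,\dd q,\qquad{\cal R}_t=A_t+\int_{t_0}^tg_q\rho_q\,\dd q+\int_{t_0}^tg_q\,\dd\bar W_q .
$$
Suppose that, outside a negligible event, $\int_{t_0}^T\rho^2\dd t\le L^{-2}$ and $F({\cal R}_t,A_t+1)\le L^{C_0}e^{L/2}$ for all $t$. Then
$$
\Pb_\vartheta\bigl(\sqrt{A_T}>\sqrt L+z\bigr)\le1-\Phi(z-\epsilon_T),\qquad z\in{\cal Z}_T .
$$
\end{lemma}
\begin{proof}
Write $\int g\,\dd\bar W=\ww(A_t)$. Put $x=(\sqrt L+z)^2$ and $H=L+2C_0\Lambda+\ln(x+1)+1$. If $A_T>x$, then $A_t=x$ at some time $t$. Use \eqref{14} at this time, with $\eta=\sqrt{H/(x+1)}$ and $l=(x+1)^{-1/2}$. This is allowed because $\eta$ stays between two positive constants. We get $\eta{\cal R}_t\le H$, that is, ${\cal R}_t\le\sqrt{H(x+1)}$. On the other hand, ${\cal R}_t\ge x-\sqrt x/L+\ww(x)$. Therefore
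$$
\ww(x)/\sqrt x\le\sqrt{H(1+1/x)}-\sqrt x+1/L\le-z+\epsilon_T .
$$
The left side is standard normal, since $x$ is non-random.
\end{proof}

\section{One-step MLE-process}

The filter $m^\star$ of \cite{K23} is the plug-in filter \eqref{9} of the estimator-process
$$
\vartheta_t^\star=\vartheta^*+\frac{Z_t}{{\rm I}(\vartheta^*)(t-\tau)},\qquad\tau<t\le T.
$$

\begin{theorem}\label{T1}
Let conditions ${\cal A}$ hold. Then, uniformly in $\vartheta\in\KK$, $\xi_T(m^\star)\Longrightarrow{\cal N}(0,1)$, and for every $x>1$
\begin{align}
\frac1L\ln\Pb_\vartheta\left(\EE_T(m^\star)>xS(\vartheta)^2L\right)\longrightarrow-\frac{(x-1)^2}{8x}.\label{15}
\end{align}
For $0<x<1$ the same limit holds for the event $\EE_T(m^\star)\le xS(\vartheta)^2L$.
\end{theorem}
\begin{proof}
For $t\ge3\tau/2$, Lemma \ref{L1} gives $s_t^0={\rm I}(\vartheta^*)(t-\tau)(1+O_*(\tau^{-1/2}))$. Together with \eqref{8} this yields
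$$
\vartheta^\star_t-\vartheta=\ww_0(s^0_t)/s^0_t+O_*(\tau^{-1}).
$$
Conditions \eqref{10} follow from Lemma \ref{L1}(i),(iv). So by \eqref{12},
$$
\frac{\sqrt{\EE_T(m^\star)}}{S(\vartheta)}=\left(1+O_*(\varepsilon)\right)\biggl(\int_{s^0_{2\tau}}^{s^0_T}\frac{\ww_0(x)^2}{x^2}\,\dd x\biggr)^{1/2}+O_*(\varepsilon).
$$
Outside a negligible event, $s^0_{2\tau}/({\rm I}\tau)$ and $s^0_T/({\rm I}T)$ lie in $[1/2,2]$. The process $\Upsilon(\ell)=e^{-\ell/2}\ww_0(e^\ell)$ is a stationary Ornstein-Uhlenbeck process with covariance $e^{-|\ell|/2}$. The last integral therefore lies between the integrals of $\Upsilon^2$ over two non-random intervals of lengths $L\pm2\ln2$, whose laws do not depend on $\vartheta$.

Since $\dd\Upsilon=-\frac12\Upsilon\dd\ell+\dd\ww$, It\^o's formula gives
$$
\int_0^L\Upsilon^2\dd\ell=L+2\int_0^L\Upsilon\,\dd\ww+\Upsilon(0)^2-\Upsilon(L)^2 .
$$
The martingale central limit theorem now proves the first claim.

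By Bryc and Dembo \cite{BD}, $L^{-1}\int_0^L\Upsilon^2\dd\ell$ satisfies the large deviation principle with speed $L$. Its rate function is
$$
\sup_{\lambda<1/8}\Bigl[\lambda x-\tfrac14\bigl(1-\sqrt{1-8\lambda}\bigr)\Bigr]=\frac{(x-1)^2}{8x},\qquad x>0.
$$
This function is continuous, and negligible probabilities are smaller than any $e^{-CL}$. The remaining claims follow.
\end{proof}

\section{Adaptive filter}

We keep the preliminary estimator and equation \eqref{9}, and change only the estimator-process. Put $s_\tau=\tau L^{-4}$ and $s_t=s_\tau+s^0_t$. The process $\vartheta^*+Z_t/s_t$ is the One-step MLE-process with the empirical Fisher information. Starting from $\bar u_\tau=y_\tau=v_\tau=0$, solve
\begin{align}
\dd\bar u_t=\frac{\kappa_tG_t}{s_t^2}\,\dd s_t,\qquad
\dd v_t=\frac{\kappa_t^2G_t^2}{s_t^2}\,\dd s_t,\qquad
\dd y_t=\frac{\kappa_tG_t^2}{s_t^2}\,\dd s_t-\frac{\kappa_tG_t}{s_t}\,\dd G_t,\label{16}
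\end{align}
where
$$
G_t=Z_t-s_t\bar u_t,\qquad\kappa_t=\frac{F(y_t,v_t)}{F_y(y_t,v_t)}.
$$
Then define
\begin{align}
\hat u_t=\bar u_t+\kappa_t\Bigl(\frac{Z_t}{s_t}-\bar u_t\Bigr),\qquad\hat\vartheta_t=\vartheta^*+\hat u_t,\label{17}
\end{align}
and let $\hat m$ be the plug-in filter \eqref{9} of $\hat\vartheta_t$.

We have $\dd(s_t\bar u_t)=\hat u_t\dd s_t$, so $\bar u_t$ is a running mean of the past values of $\hat u$. Thus \eqref{17} moves from the mean of its own past towards the One-step MLE-process, and overshoots it when $\kappa_t>1$. After time $\tau$ the filter is a system of eight scalar equations, for $M,\dot M,s,Z,\bar u,v,y,\hat m$. It does not depend on $z$, $c_1$ or $c_2$.

The number $1/\kappa$ is the mean of $\eta$ under the density proportional to $e^{\eta y-\eta^2v/2}$ on $[1/\Lambda,\Lambda]$. Hence $1/\Lambda\le\kappa\le\Lambda$. Differentiating this mean shows that $\kappa$ is Lipschitz in $(y,v)$ with constant at most $C\Lambda^5$. So \eqref{16} has a unique local strong solution. It does not explode, because $\bar u$ solves a linear equation with bounded $\kappa$, and $v,y$ are then integrals of locally bounded processes.

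\begin{theorem}\label{T2}
Let conditions ${\cal A}$ hold. Then, for all large $T$,
\begin{align}
\sup_{\vartheta\in\KK}\Pb_\vartheta\left(\xi_T(\hat m)>z\right)\le1-\Phi(z-\epsilon_T)\qquad\mbox{for all }z\in{\cal Z}_T.\label{18}
\end{align}
Moreover, for every $c_0\in(0,1)$, uniformly in $\vartheta\in\KK$ and $t\in[c_0T,T]$,
\begin{align}
t\,\Ex_\vartheta\left(\hat m_t-m(\vartheta,t)\right)^2\longrightarrow S(\vartheta)^2.\label{19}
\end{align}
\end{theorem}
\begin{proof}
{\it Step 1. A conservation law.} We have $\dd\langle G\rangle=\dd s$ and $\dd\langle y\rangle=\dd v$. Since $F_v+\frac12F_{yy}=0$, It\^o's formula gives $\dd F(y,v)=F_y\,\dd y=F\,\dd y/\kappa$. Hence
$$
\dd\ln F=\frac{\dd y}{\kappa}-\frac{\dd v}{2\kappa^2}=-\frac Gs\,\dd G+\frac{G^2}{2s^2}\,\dd s,\qquad
\dd\frac{G^2}{2s}=\frac Gs\,\dd G+\frac{\dd s}{2s}-\frac{G^2}{2s^2}\,\dd s .
$$
Put $\zeta_t=G_t/\sqrt{s_t}$ and $\ell_t=\ln(s_t/s_\tau)$. Adding the two differentials, we get
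\begin{align}
F(y_t,v_t)\,e^{\zeta_t^2/2}=F(0,0)\,e^{\ell_t/2}.\label{20}
\end{align}

{\it Step 2. The error of the estimator-process.} Put $g_t=(u-\hat u_t)\phi_t$, and define $A_t,{\cal R}_t$ as in Lemma \ref{L3}, with $t_0=\tau$ and $\rho$ from \eqref{8}. Since $\dd G=\dd Z-\hat u\,\dd s$, we have $\dd{\cal R}=(u-\hat u)\dd G$ and $\dd A=(u-\hat u)^2\dd s$. With $U_t=\sqrt{s_t}\,(u-\bar u_t)$,
\begin{align}
{\cal R}_t=y_t+U_t\zeta_t,\qquad A_t+s_\tau u^2=v_t+U_t^2.\label{21}
\end{align}
Indeed, the two sides agree at $t=\tau$ and have the same differentials by \eqref{16}. For every $\eta$ we have $\eta U\zeta-\eta^2U^2/2\le\zeta^2/2$. So \eqref{20} and \eqref{21} imply
$$
F({\cal R}_t,A_t+s_\tau u^2)\le F(y_t,v_t)\,e^{\zeta_t^2/2}\le\Lambda\sqrt{s_T/s_\tau}.
$$
Outside a negligible event, $s_\tau u^2\le1$ and $s_T\le CL^2T$. The assumptions of Lemma \ref{L3} hold, and therefore
\begin{align}
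\Pb_\vartheta\bigl(\sqrt{A_T}>\sqrt L+z\bigr)\le1-\Phi(z-\epsilon_T),\qquad z\in{\cal Z}_T.\label{22}
\end{align}

{\it Step 3. The error of the filter.} We check \eqref{10}. Write $\int_\tau^t g\,\dd\bar W=\ww(A_t)$. Inequality \eqref{14} with $\eta=l=1$ shows that, outside a negligible event,
\begin{align}
A_t-\sqrt{A_t}/L-|\ww(A_t)|\le{\cal R}_t\le\tfrac{13}{24}(A_t+1)+L.\label{23}
\end{align}
By Lemma \ref{L1}(iv) and the continuity of $A$, this gives $A_T\le CL^2$. So $U_t=O_*(1)$ by \eqref{21}. Next, by \eqref{8},
\begin{align}
\omega_t:=\zeta_t-U_t=\frac{Z_t-s_tu}{\sqrt{s_t}}=\frac1{\sqrt{s_t}}\Bigl(\ww_0(s_t^0)+\int_\tau^t\phi_q\rho_q\,\dd q-s_\tau u\Bigr).\label{24}
\end{align}
By the Cauchy-Schwarz inequality, the last two terms contribute at most $1+1/L$. Thus $\omega_t$ and $\zeta_t$ are $O_*(1)$, and
\begin{align}
e_t=\hat u_t-u=s_t^{-1/2}\left(\omega_t+(\kappa_t-1)\zeta_t\right)=O_*(s_t^{-1/2}).\label{25}
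\end{align}

For $t\ge3\tau/2$ we have $s_t\ge c\tau$ outside a negligible event. So $e_t$ and $G_t/s_t$ are $O_*(\tau^{-1/2})$, and $\dd G=\phi\,\dd\bar W+O_*(\tau^{-1/2})\dd t$. Take $3\tau/2\le t'\le t$ with $t-t'\le\tau$, and put $\Delta=\sqrt{1+t-t'}$, so that $t-t'\le\sqrt\tau\Delta$. By \eqref{16} and Lemma \ref{L1}(iv), the increments over $[t',t]$ are
\begin{itemize}
\item $O_*(\Delta)$ for $G$;
\item $O_*(\tau^{-1/2}\Delta)$ for $y$ and $v$, and hence for $\kappa$;
\item $O_*(\tau^{-1}\Delta)$ for $\bar u$ and $G/s$, and hence for $\hat u=\bar u+\kappa G/s$.
\end{itemize}
This proves \eqref{10}. Since $\|\phi e\|^2\le A_T$, relation \eqref{12} shows that $\xi_T(\hat m)>z$ implies $\sqrt{A_T}>\sqrt L+z-1/L$, outside a negligible event. The constants $c_1,c_2$ in \eqref{22} are arbitrary, so \eqref{18} follows.

{\it Step 4. The factor $\kappa_t$ is close to 1.} Let ${\cal H}$ be the event on which all the preceding estimates hold and, in addition,
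$$
|\ww(x)|\le\Lambda\sqrt{1+x}\quad(x\le CL^2),\qquad|\ww_0(x)|\le\Lambda\sqrt{s_\tau+x}\quad(x\le T^2).
$$
The reflection principle on dyadic intervals gives $\Pb_\vartheta({\cal H}^c)=O(L^{-p})$ for every $p$.

On ${\cal H}$ we have $A_T\le CL$ by \eqref{23}, $|U_t|\le C\sqrt L$ by \eqref{21}, and $|\omega_t|\le2\Lambda$ by \eqref{24}. Then \eqref{21} gives
\begin{align}
|y_t-v_t|=|{\cal R}_t-A_t-s_\tau u^2-U_t\omega_t|\le C\Lambda\sqrt L.\label{26}
\end{align}
As long as $v_t\le L^{3/4}$, it follows that $y_t\le2L^{3/4}$, and then \eqref{20} gives $\zeta_t^2\ge\ell_t-4\Lambda L^{3/4}$. If also $\ell_t\ge L/4$, then
$$
\dd v=\kappa^2\zeta^2\dd\ell\ge\frac{L}{5\Lambda^2}\,\dd\ell .
$$
Since $v$ is non-decreasing, $v_t>L^{3/4}$ whenever $\ell_t\ge L/3$.

At such times $|y_t/v_t-1|\le C\Lambda L^{-1/4}$ by \eqref{26}. The number $1/\kappa_t$ is the mean of the law ${\cal N}(y_t/v_t,1/v_t)$ truncated to $[1/\Lambda,\Lambda]$, so it equals $y_t/v_t+O(v_t^{-1/2})$. Hence $|\kappa_t-1|\le C\Lambda L^{-1/4}$.

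By \eqref{16}, $\dd U=-[(\kappa-\frac12)U+\kappa\omega]\,\dd\ell$. For $\ell_t\ge L/3$ this equation is exponentially stable, so $|U_t|\le C\Lambda$ once $\ell_t\ge L/2$. The last inequality holds for $t\ge c_0T$, by Lemma \ref{L1}(ii). Thus
\begin{align}
|(\kappa_t-1)\zeta_t|\le C\Lambda^2L^{-1/4}\qquad\mbox{on }{\cal H},\quad t\ge c_0T.\label{27}
\end{align}

{\it Step 5. The mean square error.} Let $t\ge c_0T$ and put
$$
\chi_t=\frac1{\sigma\sqrt t}\int_0^t\dot M(\vartheta,q)\,\dd\bar W_q,\qquad
\varrho_t=\sqrt t\left(\hat m_t-m(\vartheta,t)\right)-\frac{\dot m(\vartheta,t)\chi_t}{\rm I}.
$$
By \eqref{24} and Lemma \ref{L1}, $\sqrt{t/s_t}\,\omega_t=\chi_t/{\rm I}+O_*(T^{-c})$. So \eqref{11} and \eqref{25} give
$$
\varrho_t=\dot m(\vartheta,t)\sqrt{t/s_t}\,(\kappa_t-1)\zeta_t+O_*(T^{-c}).
$$
By \eqref{27}, the contribution of ${\cal H}$ to $\Ex_\vartheta\varrho_t^2$ tends to zero. So does that of ${\cal H}^c$, because $\varrho_t=O_*(1)$, $\Ex_\vartheta\varrho_t^4\le T^C$ and $\Pb_\vartheta({\cal H}^c)=O(L^{-p})$ for all $p$.

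Finally, restrict the integral defining $\chi_t$ to $[0,t-L]$, and the integral \eqref{6} for $\dot m$ to $[t-L,t]$. Both variables change by $o(1)$ in $L^4$, and they become independent. Hence $\Ex_\vartheta[\dot m(\vartheta,t)^2\chi_t^2]\to{\rm JI}$, which proves \eqref{19}.
\end{proof}

\section{Asymptotic efficiency}

We now show that no filter improves on \eqref{18}. The first step is a non-asymptotic inequality. Let $\|\cdot\|_0$ be the norm of $L^2[0,T]$.

\begin{lemma}\label{L4}
Let $\vartheta_1,\dots,\vartheta_N$ be parameter values, $N\ge2$, and put $g_j(t)=M(\vartheta_j,t)/\sigma$. For any progressively measurable functional $\bar g$ of the observations and any $x>0$,
$$
\frac1N\sum_{j=1}^N\Pb_{\vartheta_j}\Bigl(\|\bar g-g_j\|_0\le x,\ \min_{k\ne j}\|g_k-g_j\|_0>2x\Bigr)\le\Phi\left(x+\Phi^{-1}(1/N)\right).
$$
\end{lemma}
\begin{proof}
Call these events $E_j$. They are disjoint by the triangle inequality. On each of them $\|\bar g\|_0<\infty$. We may therefore stop $\bar g$ when $\int\bar g^2\dd t$ reaches a constant, and let the constant tend to infinity at the end. Girsanov's theorem then gives a law $\Qb$, equivalent to each $\Pb_{\vartheta_j}$, under which $\tilde W_t=X_t/\sigma-\int_0^t\bar g\,\dd q$ is a Wiener process.

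Fix $j$. Let $g$ equal $g_j-\bar g$ until $\int(g_j-\bar g)^2\dd t$ reaches $x^2$, and zero afterwards. With an independent standard normal variable $\chi_0$, put
$$
\chi=\int_0^Tg\,\dd\tilde W+\sqrt{x^2-\|g\|_0^2}\;\chi_0 .
$$
By the exponential martingale identity, $\Ex_\Qb e^{\lambda\chi}=e^{\lambda^2x^2/2}$ for all $\lambda$. So $\chi\sim{\cal N}(0,x^2)$ under $\Qb$.

On $E_j$ we have $g=g_j-\bar g$ for almost all $t$. Integrating out $\chi_0$ and using Girsanov's formula, we get $\Pb_{\vartheta_j}(E_j)=\Ex_\Qb[e^{\chi-x^2/2};E_j]$. Among events of a given $\Qb$-probability, this expectation is largest for a half-line $\{\chi>{\rm const}\}$. Hence
$$
\Pb_{\vartheta_j}(E_j)\le\Phi\left(x+\Phi^{-1}(\Qb(E_j))\right).
$$
The function $p\mapsto\Phi(x+\Phi^{-1}(p))$ is increasing and concave, since its derivative is $\exp(-x\Phi^{-1}(p)-x^2/2)$. Average over $j$ and use $\sum_j\Qb(E_j)\le1$.
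\end{proof}

To check the separation required in the lemma, use Taylor's formula and Lemma \ref{L1}(i),(ii). Outside a $\Pb_\vartheta$-negligible event they give
\begin{align}
\|M(\theta,\cdot)-M(\vartheta,\cdot)\|_0\ge c\sqrt T\,|\theta-\vartheta|\qquad\mbox{whenever }|\theta-\vartheta|\le2L^{-2}.\label{28}
\end{align}

\begin{theorem}\label{T3}
Let conditions ${\cal A}$ hold and let $\vartheta_0\in\Theta$. Put $N=\lfloor L^{-2}\sqrt{T/\tau}\rfloor$ and $\vartheta_j=\vartheta_0+jL/\sqrt T$. Then, for all large $T$, every adaptive filter $\bar m$ satisfies
\begin{align}
\frac1N\sum_{j=1}^N\Pb_{\vartheta_j}\left(\xi_T(\bar m)>z\right)\ge1-\Phi(z+\epsilon_T)\qquad\mbox{for all }z\in{\cal Z}_T.\label{29}
\end{align}
In particular, the same lower bound holds for the supremum over any fixed neighbourhood of $\vartheta_0$.
\end{theorem}
\begin{proof}
The loss is measured on $m$, whereas Lemma \ref{L4} concerns $M$. If $f$ depends on $\vartheta$, the derivatives $\dot m$ and $\dot M$ need not be proportional. We pass from one to the other by reading an estimate of the parameter off each block of the filter's output.

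Put $u_j=\vartheta_j-\vartheta_0$, so that $|u_j|\le L^{-1}\tau^{-1/2}$, and let $\psi_t=\dot m(\vartheta_0,t)$. Define
$$
\tilde u_k=\int_{D_k}\psi_t\left(\bar m_t-m(\vartheta_0,t)\right)\dd t\Big/\int_{D_k}\psi_t^2\,\dd t,
$$
and $\tilde u_k=0$ if this ratio is undefined. Let $\tilde u(t)=0$ until the end of $D_1$, and $\tilde u(t)=\tilde u_{k-1}$ on $D_k$ for $k\ge2$. Then
$$
\bar g(t)=\sigma^{-1}\bigl[M(\vartheta_0,t)+\tilde u(t)\dot M(\vartheta_0,t)\bigr]
$$
is progressively measurable.

Work under $\Pb_{\vartheta_j}$, and suppose that $\EE_T(\bar m)<\infty$. The negligible events below do not depend on $\bar m$ or $z$. Orthogonal projection onto $\psi$ in each $L^2(D_k)$, followed by Taylor's formula, gives
$$
\Bigl(\sum_k(\tilde u_k-u_j)^2\int_{D_k}\psi_t^2\,\dd t\Bigr)^{1/2}\le\|\bar m-m(\vartheta_0,\cdot)-u_j\psi\|\le\sqrt{\EE_T(\bar m)}+O_*(\varepsilon).
$$
Apply \eqref{7} to the pairs of blocks $D_{k-1},D_k$. Up to the end of $D_1$, the integral of $u_j^2\dot M(\vartheta_0,t)^2$ is at most $CL^{-2}$, by Lemma \ref{L1}(ii). Expanding $M(\vartheta_j,t)$ around $\vartheta_0$, we obtain
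$$
\|\bar g-g_j\|_0\le\left(1+O_*(\varepsilon)\right)\frac{\sqrt{\EE_T(\bar m)}}{S(\vartheta_j)}+\frac CL+O_*(\varepsilon).
$$
So, outside a negligible event, $\xi_T(\bar m)\le z$ implies $\|\bar g-g_j\|_0\le x$, where $x=\sqrt L+z+C/L$. By \eqref{28}, also $\min_{k\ne j}\|g_k-g_j\|_0\ge cL>2x$.

Lemma \ref{L4} now bounds the average of $\Pb_{\vartheta_j}(\xi_T(\bar m)\le z)$ by $\Phi(x+\Phi^{-1}(1/N))$ plus a negligible term. Since $2\ln N=L+O(\Lambda)$, we have $\Phi^{-1}(1/N)=-\sqrt L+O(\Lambda/\sqrt L)$. This proves \eqref{29}.
\end{proof}

The points $\vartheta_j$ do not depend on the filter or on $z$. So, on ${\cal Z}_T$, \eqref{29} is a stochastic ordering under a single prior.

\begin{corollary}
Let conditions ${\cal A}$ hold, and let $\KK\subset\Theta$ be a compact interval of positive length. Let $q_T(z)$ be the infimum of the numbers $q$ for which some adaptive filter satisfies
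$$
\inf_{\vartheta\in\KK}\Pb_\vartheta\left(\EE_T(\bar m)\le qS(\vartheta)^2\right)\ge\Phi(z).
$$
Then, uniformly in $z\in{\cal Z}_T$,
$$
q_T(z)=(\sqrt L+z)^2+O(\ln\ln T),
$$
and the filter $\hat m$ attains this value up to the remainder.
\end{corollary}
\begin{proof}
Apply Theorems \ref{T2} and \ref{T3} with $z$ shifted by a multiple of $\epsilon_T$ and with slightly larger $c_1,c_2$. Note that $\epsilon_T\sqrt L=O(\ln\ln T)$.
\end{proof}

Taking $z=\mu\sqrt L$ gives the first expression in \eqref{5}. The second follows from Theorem \ref{T1} by solving $(x-1)^2/(8x)=\mu^2/2$. Equivalently, for $x>1$ the best exponent in \eqref{15} is $(\sqrt x-1)^2/2$. It exceeds the exponent of $m^\star$ by the factor $4x/(1+\sqrt x)^2$. For fixed $z$, on the other hand, Theorems \ref{T1} and \ref{T3} show that the limit law of $\xi_T(m^\star)$ cannot be improved.

{\bf Cases F, A and B}

Let the unknown parameter be one of $f,a,b$, with $\alpha>0$. The function $\Psi$ has a positive derivative in $f$ and in $b$. It has a negative derivative in $a$, because $a^{-3}(e^{-a}-1+a)=a^{-1}\int_0^1(1-q)e^{-aq}\dd q$. Also $\dot r>0$ in all three cases. So conditions ${\cal A}$ hold. For $\vartheta=a$ and $\vartheta=b$ we have $S^2=\sigma^2/f^2$. For $\vartheta=f$ we have $\dot r=B(r+a)/r$, and
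$$
S^2=\frac{\sigma^2}{f^2}\left[1+\frac{r^2(r-4a)}{a(r+a)^2}\right].
$$

\section{Adaptive filter without a learning interval}

Suppose now that $f>0$ is known. Let $\vartheta=a$ or $\vartheta=b$, with $d=1$, or let $\vartheta=(a,b)$, with $d=2$. The set $\Theta$ is a bounded open interval or rectangle whose closure lies in $(0,\infty)^d$. In this section $L=d\ln T$; the symbols $\Lambda$, $\epsilon_T$, ${\cal Z}_T$ and $F$ are defined with this $L$. Put
$$
\xi^0_T(\bar m)=\frac f\sigma\,\|\bar m-m(\vartheta,\cdot)\|_0-\sqrt{d\ln T}.
$$

\begin{theorem}\label{T4}
In these three cases there is an adaptive filter $\tilde m$ such that, for all large $T$,
$$
\sup_{\vartheta\in\Theta}\Pb_\vartheta\left(\xi^0_T(\tilde m)>z\right)\le1-\Phi(z-\epsilon_T)\qquad\mbox{for all }z\in{\cal Z}_T .
$$
For every non-empty open set $\Theta_0\subset\Theta$ and all large $T$, every adaptive filter $\bar m$ satisfies
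$$
\sup_{\vartheta\in\Theta_0}\Pb_\vartheta\left(\xi^0_T(\bar m)>z\right)\ge1-\Phi(z+\epsilon_T)\qquad\mbox{for all }z\in{\cal Z}_T .
$$
\end{theorem}
\begin{proof}
Parts (i), (ii) and (iv) of Lemma \ref{L1} hold uniformly on the closure of $\Theta$, with the same proofs. For $d=2$, part (ii) is applied to the entries of $\dot M\dot M^\top$. The Fisher information matrix is non-degenerate, because ${\cal Q}$ is positive definite and $(a,b)\mapsto(a,r)$ has a non-zero Jacobian. So \eqref{28} holds too. Lemma \ref{L3} uses only $L\asymp\ln T$, and Lemma \ref{L4} does not involve the dimension.

For the lower bound, take a grid of step $L/\sqrt T$ in a cube of side $L^{-2}$ inside $\Theta_0$. It has $N$ points, with $2\ln N=L+O(\Lambda)$. Apply Lemma \ref{L4} with $\bar g=f\bar m/\sigma$ and $x=\sqrt L+z$. The separation follows from \eqref{28}, and we conclude as in Theorem \ref{T3}.

For the upper bound, cover $\Theta$ by a grid $\vartheta_1,\dots,\vartheta_N$ of step $L^{-3}T^{-1/2}$. Again $2\ln N=L+O(\Lambda)$. Put $g_j=M(\vartheta_j,\cdot)/\sigma$. Starting from zero at $t=0$, solve
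$$
\dd y_j=(g_j-\tilde g)\Bigl(\frac{\dd X}{\sigma}-\tilde g\,\dd t\Bigr),\qquad\dd v_j=(g_j-\tilde g)^2\dd t,\qquad
\tilde g=\frac{\sum_jF_y(y_j,v_j)\,g_j}{\sum_jF_y(y_j,v_j)},
$$
and set $\tilde m=\sigma\tilde g/f$. This is the Squint rule of \cite{KE} in continuous time. The coefficients are locally Lipschitz and $|\tilde g|\le\max_j|g_j|$, so the solution exists on $[0,T]$.

By It\^o's formula and the choice of $\tilde g$,
$$
\dd\sum_jF(y_j,v_j)=\sum_jF_y(y_j,v_j)\,\dd y_j=0 .
$$
Hence $F(y_j,v_j)\le N\Lambda\le L^{C}e^{L/2}$ for every $j$ at all times.

Let $\vartheta_j$ be a grid point nearest to the true value, and put $\rho=M(\vartheta,\cdot)/\sigma-g_j$. By Lemma \ref{L1}(i), $\|\rho\|_0\le1/L$ outside a negligible event. So Lemma \ref{L3} applies with $t_0=0$, $g=g_j-\tilde g$, $A=v_j$ and ${\cal R}=y_j$. It remains to note that
$$
\frac f\sigma\|\tilde m-m(\vartheta,\cdot)\|_0\le\sqrt{v_j(T)}+\|\rho\|_0 .\qedhere
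$$
\end{proof}

\begin{remark}
{\rm Unlike $\hat m$, the filter $\tilde m$ runs a bank of Kalman-Bucy filters whose size grows with $T$, and we do not claim \eqref{19} for it. Two problems are not covered here: the error on the learning interval when $f$ is unknown, and the two-dimensional parameter $(a,f)$.}
\end{remark}

\end{document}
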